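# Context, Locality, and Sharp ROC Performance of Parts-Based Tests

Claude

*Autonomous unpublished manuscript*

**Abstract** An object made of $N$ parts can be detected optimally by summing over $2^N$ interpretations, or cheaply by multiplying $N$ local probabilities. Chang, Jin, Zhang, Borenstein and Geman showed that, for independent pixels at increasing resolution, the area above the ROC curve of the cheap test stays within a bounded factor of the optimal area $\mathcal A$. We determine how close to one this factor can be made. We assume that every configuration of parts has positive prior probability, and that the parts are rendered independently, with positive but otherwise arbitrary densities. For two parts, a suitably calibrated product of local probabilities is exactly optimal. For $N$ parts the factor is $1+O((\mathcal A\log(1/\mathcal A))^{d/2})$ at every resolution, where the integer $d\ge1$ and the implied constant depend only on the prior. Either $d=N$ and the product is exactly optimal, or no product of local functions improves on this order in the worst case. For independent pixels we also show that ordering by saliency is asymptotically optimal, and we compute the limiting loss of a fixed order in the nonlattice case.

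**Keywords** Context · Parts · Composition · ROC performance · Saliency · Bhattacharyya coefficient

## 1 Introduction

In a well-known drawing by Selfridge (1955), the words THE CAT are printed with one and the same shape for the H and the A. Readers hardly notice, because each ambiguous letter is settled by its two neighbors. A machine that verifies letters from left to right is less fortunate. It brings the whole word to bear on the last letter and nothing at all on the first. How much does this cost? And if the machine must examine one letter at a time, what context should it assume for each?

**Parts and Near-Optimal Detection** Chang et al. (2011) put such questions in mathematical form. Their objects are conjunctions of parts that can also occur alone. They compare the Neyman–Pearson test, a template match, and a sequence of local tests for the parts, using the area above the ROC curve. Their main theorem concerns two parts rendered with independent pixels. As the pixel density grows, the area for the parts-based test stays within a bounded multiple of the optimal area, while the area for the template is exponentially larger. They state extensions to many parts, to multiple poses, and to tests ordered by "saliency." Their experiments favor saliency over a fixed order, but their analysis does not separate the two. We know of no later sharpening of the theorem.

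The same latent-variable model is used to find signals common to several genomic studies (Heller and Yekutieli 2014; Mary-Huard et al. 2021), where items are ranked by the full posterior. Our interest is in what is lost by not computing it.

**The Cost of Locality** We will show that, for a positive prior and independently rendered parts, the bounded factor can be replaced by one that tends to one. The bound holds at every resolution, allows any dependence among the pixels within a part, and needs no moment conditions. We will also prove a matching lower bound for *all* products of local functions. For each prior, this identifies the worst-case order of the loss incurred by multiplying local evidence.

Several ingredients are borrowed. Conditioning each site on all of the others is the idea of pseudo-likelihood (Besag 1975). The formulas for the optimal and excess areas in terms of pairs of samples are standard in ranking (Clémençon et al. 2008). Relations between the optimal area and the Bhattacharyya coefficient were studied by Barrett et al. (1998) and Shapiro (1999). Our lower bound is a quantitative use of the double cancellation condition of conjoint measurement (Luce and Tukey 1964), and our exact asymptotics use exponential tilting in the manner of Bahadur and Rao (1960).

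Section 2 describes the model and states the two theorems. Section 3 treats parts with multiple poses, and Sect. 4 treats hierarchies. Section 5 is a summary. Detailed proofs are in the appendices.

## 2 A World of Parts with Arbitrary Appearance

There are $N\ge2$ parts, and $Z_k\in\{0,1\}$ indicates the presence of the $k$th. The object is present when all of the parts are. We assume throughout that every configuration of $Z=(Z_1,\dots,Z_N)$ has positive probability.

The image $X=(X_1,\dots,X_N)$ has one patch for each part. Given $Z$, the patches are independent and $X_k$ has density $f_{k,Z_k}$. A *data model* is any choice of strictly positive densities $f_{k,0},f_{k,1}$, on any measure spaces. Put

$$r_k=\frac{f_{k,0}(x_k)}{f_{k,1}(x_k)},\qquad \rho_k=\int\sqrt{f_{k,0}f_{k,1}}\le1 .$$

In the *Gaussian model*, each patch has $n$ independent $N(Z_k,1)$ pixels, and the Bhattacharyya coefficient is $\rho_k=e^{-n/8}$.

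For a nonempty set $I$ of parts, let

$$c_I=\frac{\Pr(\text{the set of missing parts is }I)}{\Pr(\text{no part is missing})},\qquad r_I=\prod_{k\in I}r_k .$$

We write $c_k$ and $c_{jk}$ for singletons and pairs, and $\bar c=\sum_Ic_I$. The letter $C$ denotes positive constants that depend only on the prior (and so on $N$), and that may change from line to line.

**Optimal Decision Rule** By the Neyman–Pearson Lemma it is optimal to threshold the posterior probability of the object,

$$\mathcal S_G=\frac1{1+R_G},\qquad R_G=\sum_{I\ne\emptyset}c_Ir_I. \tag{1}$$

**Templates and Parts** The template statistic of Chang et al. is equivalent to $\mathcal S_T=\prod_kr_k^{-1}$. Their fixed-order statistic is

$$\mathcal S_P=\prod_{k}\Pr(Z_k=1\mid Z_1=\dots=Z_{k-1}=1,\ x_k)=\prod_k\frac1{1+b_kr_k}, \tag{2}$$

where $b_k$ is the prior odds against part $k$ given that the earlier parts are present. Their saliency statistic $\mathcal S_Q$ has the same form, but at each step it visits the remaining part whose factor would be largest.

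A *product statistic* is any $\prod_k\phi_k(x_k)$ with measurable $\phi_k\ge0$. Thus $\mathcal S_T$ and $\mathcal S_P$ are product statistics, whereas $\mathcal S_Q$ in general is not.

**Calibrated Testing** For $\lambda>0$, define

$$\mathcal S_\lambda=\prod_k\frac1{1+\lambda c_kr_k}.$$

This is a decreasing function of

$$R_\lambda=\frac{\mathcal S_\lambda^{-1}-1}{\lambda}=\sum_{I\neq\emptyset}c_I^*r_I,\qquad c_I^*=\lambda^{|I|-1}\prod_{k\in I}c_k. \tag{3}$$

We choose $\lambda$ so that (3) agrees with (1) as far as possible. The *depth* of the prior is the largest $d\le N$ for which some $\lambda$ gives $c_I^*=c_I$ whenever $|I|\le d$. Always $d\ge1$. Fix this $\lambda$, taking $\lambda=1$ if $d=1$, and put

$$K=\max_{|I|\ge2}\,(c_I/c_I^*)^{1/(|I|-1)} .$$

Observations:

1. Like $\mathcal S_P$, the statistic $\mathcal S_\lambda$ has $N$ local factors, each less than one. The test $\mathcal S_\lambda>t$ can be abandoned as soon as a partial product falls to $t$.
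2. When $\lambda=1$, the $k$th factor is the probability of part $k$ given $x_k$ and the presence of all other parts.
3. When $N=2$, the depth is two and $\lambda=c_{12}/(c_1c_2)$. Each part is then tested on the supposition that the other is *absent*:
$$\mathcal S_\lambda=\Pr(Z_1=1\mid Z_2=0,x_1)\,\Pr(Z_2=1\mid Z_1=0,x_2).$$

**Finite Resolution** Let $\mathcal A_{\mathcal S}$ be the area above the ROC curve of $\mathcal S$. This is the probability that an image without the object scores higher than an independent image with it, counting ties as one half. We abbreviate $\mathcal A_{\mathcal S_G}$ to $\mathcal A_G$, and similarly for the other statistics. Let

$$s=\sum_k\sqrt{\lambda c_k}\,\rho_k,\qquad e_d(s)=\sum_{m\ge d}\frac{s^m}{m!}.$$

**Theorem 1** *Fix a positive prior on $\{0,1\}^N$, of depth $d$.*

1. *If $d=N$, and in particular if $N=2$, then $\mathcal S_\lambda$ has the optimal ROC curve for every data model.*

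2. *For every data model,*
$$\frac{\mathcal A_\lambda}{\mathcal A_G}\le\big(1+e_d(s)\big)\big(1+e_d(s)+e_d(Ks)\big)\le e^{(K+2)s} \tag{4}$$
*and*
$$\frac{\mathcal A_\lambda}{\mathcal A_G}\le1+C\Big(\mathcal A_G\log\frac1{\mathcal A_G}\Big)^{d/2}. \tag{5}$$

3. *If $d<N$, there is a sequence of data models with $\mathcal A_G\to0$ along which every product statistic $\mathcal S$ satisfies*
$$\frac{\mathcal A_{\mathcal S}}{\mathcal A_G}\ge1+\frac1C\Big(\mathcal A_G\log\frac1{\mathcal A_G}\Big)^{d/2}.$$

4. *If $d<N$, then in the Gaussian model with $n\ge C$,*
$$\frac1Ce^{-dn/8}\le\inf_{\mathcal S\ \mathrm{product}}\frac{\mathcal A_{\mathcal S}}{\mathcal A_G}-1\le\frac{\mathcal A_\lambda}{\mathcal A_G}-1\le Ce^{-dn/8}.$$

*Remarks*

1. Part 1 is an algebraic identity, but it removes the loss entirely in the two-part setting of the original theorem.
2. In parts 3 and 4 the competing product may be designed with full knowledge of the data model. The weights $\lambda c_k$ depend only on the prior.

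*Proof* The optimal area is a multiple of $\|R_G\|^2$, for a functional $\|\cdot\|$ that is subadditive and shrinks by a factor $\rho_k$ under multiplication by an independent $r_k$. This gives the upper bounds. For the lower bounds we exchange patches among three images, obtaining three comparisons that no product can all get right. See Appendix A. □

Since (4) is explicit, the number of parts may grow with the resolution.

**Corollary 1** *In the Gaussian model, suppose that $K$ and $\max_k\lambda c_k$ stay bounded as $N$ and the prior vary. Then $\mathcal A_\lambda/\mathcal A_G=1+O(Ne^{-n/8})$ for $N\le e^{n/8}$.*

*Conversely, there is an absolute constant $a>0$ with the following property. For every $N$ divisible by three there is a positive prior, with $c_k=\lambda=1$ and $K=2$, under which every product statistic has $\mathcal A_{\mathcal S}/\mathcal A_G\ge1+aNe^{-n/8}$ whenever $N\le ae^{n/8}$.*

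So $N=o(e^{n/8})$ suffices for asymptotic optimality under such priors, and $o$ cannot be replaced by $O$. The proof is in Appendix A.

**Foveal Limit and Saliency** We now return to the statistics of Chang et al. and to their high-resolution, or "foveal," limit. Patch $k$ has $n_k=\kappa_kn$ pixels, where the $\kappa_k$ are fixed positive integers and $n\to\infty$. Given $Z$, its pixels are independent with density $p_{Z_k}$, where $p_0$ and $p_1$ are positive densities of distinct distributions. Let

$$\kappa=\sum_k\kappa_k,\quad\kappa_*=\min_k\kappa_k,\quad J=\{k:\kappa_k=\kappa_*\},\quad\Lambda(t)=\log\int p_0^tp_1^{1-t}.$$

We allow $\Lambda$ to be infinite outside $[0,1]$. The model is *nonlattice* if $\xi=\log(p_0/p_1)$ is not concentrated on an arithmetic progression.

**Theorem 2** *For a fixed positive prior, in the foveal limit:*

1. *$\mathcal A_Q/\mathcal A_G\to1$ exponentially fast.*

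2. *If the model is nonlattice, then for any fixed positive $b_k$ in (2),*
$$\frac{\mathcal A_P}{\mathcal A_G}\to\frac{\big(\sum_{k\in J}\sqrt{b_k}\big)\big(\sum_{k\in J}c_k/\sqrt{b_k}\big)}{\big(\sum_{k\in J}\sqrt{c_k}\big)^2}.$$
*The limit is one if and only if $b_k/c_k$ is constant on $J$.*

3. *$n^{-1}\log(\mathcal A_T/\mathcal A_G)$ converges to the positive number*
$$\inf_{0\le t\le1/2}\Big\{\kappa_*\big[\Lambda(t)+\Lambda(1-t)-2\Lambda(\tfrac12)\big]+(\kappa-\kappa_*)\big[\Lambda(t)+\Lambda(-t)\big]\Big\}.$$

*Remarks*

1. The prior for the letter L in Chang et al. has $c_1=c_2=b_2=1/2$ and $b_1=7/3$. With Gaussian pixels and bars of equal size, the limit in part 2 is $(2+\sqrt{14/3}+\sqrt{3/14})/4\approx1.156$. Saliency is therefore strictly better than a fixed order at all sufficiently high resolutions. So is ignoring context altogether, which gives $b_1=b_2=7/3$. With unequal bars, as in their experiments, all three limits are one.
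2. For $N(0,1)$ and $N(1,1)$ pixels, $\Lambda(t)=t(t-1)/2$, and the exponent in part 3 is $\kappa_*(\kappa-\kappa_*)/(4\kappa)$.

*Proof* Almost all of the optimal area comes from images with a single doubtful part. Saliency visits that part last, and so gives it the correct weight $c_k$. A fixed order gives it the weight $b_k$. See Appendix B. □

## 3 Generalizations

Now let $Z_k\in\{0,1,\dots,m\}$, with positive states representing poses. The prior is positive on all configurations, and the object is present exactly when every $Z_k>0$. Given $Z$, the patches are independent with positive densities $f_{k,Z_k}$. In this setting Chang et al. state a bounded ratio of areas for a statistic that sums over all $m^N$ arrangements of poses.

The sum can be avoided. Let $\hat z_k$ maximize $f_{k,z}(x_k)$ over $z\ge1$. Test each part in the context of the estimated poses of the others, much as in Besag (1986):

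$$\hat{\mathcal S}=\prod_k\Pr\big(Z_k>0\mid Z_j=\hat z_j\text{ for all }j\ne k,\ x_k\big).$$

This takes $N(m+1)$ evaluations of local densities and at most as many evaluations of the prior, which need not be normalized.

**Corollary 2** *In this model, let $\bar\rho=\max_k\max_{z\ne z'}\int\sqrt{f_{k,z}f_{k,z'}}$. Then*

$$\mathcal A_{\hat{\mathcal S}}/\mathcal A_G\le1+C\bar\rho .$$

The proof, in Appendix C, uses the same lemma as the upper bounds in Theorem 1. Suppose, for example, that pixels are independent, with density $p_1$ on the support of a state and $p_0$ elsewhere. If the supports of any two states of a part differ in at least $n$ pixels, then $\bar\rho\le e^{n\Lambda(1/2)}$, and the ratio tends to one exponentially fast.

## 4 Hierarchical Models

Suppose next that the binary parts of Sect. 2 are the leaves of a larger latent model, with a binary root $\mathcal O$ that is to be detected. Assume that the image depends on the latent variables only through the leaves, that $\Pr(\mathcal O=1)>0$, and that $\mathcal O=1$ forces every leaf to be present. The leaves may also all be present by coincidence, with probability $p$ given $\mathcal O=0$. Even an observer who knows the leaves then has area $p/2$.

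Following Chang et al., let $\mathcal D_{\mathcal S}$ be the area above the ROC curve for detecting $\mathcal O$, minus $p/2$.

**Corollary 3** *Under these assumptions, with a positive marginal prior on the leaves, $\mathcal S_G$ is optimal for $\mathcal O$, and $\mathcal D_{\mathcal S}/\mathcal D_G=\mathcal A_{\mathcal S}/\mathcal A_G$ for every statistic $\mathcal S$. Hence the bounds and limits of Theorems 1 and 2 hold for the ratios $\mathcal D_{\mathcal S}/\mathcal D_G$.*

*Proof* The posterior probability of $\mathcal O=1$ is a constant multiple of $\mathcal S_G$. Given $\mathcal O=0$, with probability $p$ the image has the same law as under $\mathcal O=1$. Otherwise it has the law of an image conditioned on some leaf being missing. So the area is $p/2+(1-p)\mathcal A_{\mathcal S}$, where $p<1$. □

This covers the three-level model that Chang et al. study by simulation. The statistics here are built directly on the leaves, and are not their recursive ones.

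## 5 Summary and Conclusion

For positive priors and independently rendered parts, a product of local tests can be calibrated so that its relative loss vanishes with the optimal area. The depth of the prior determines the worst-case order of that loss, and no other product has a better order. In the foveal limit, saliency finds the correct weights by leaving the doubtful part for last, while a fixed order need not.

We have not treated overlapping parts or priors with forbidden configurations. Our lower bounds concern products, and do not cover data-dependent orderings. Our comparison of saliency with a fixed order is asymptotic.

## Appendix A

**Proof of Theorem 1** Unless otherwise indicated, $P$ and $E$ refer to independent images $X,X'$, both drawn given that the object is present. For a nonnegative function $U$ of the image, write $U=U(X)$ and $U'=U(X')$, and define

$$\|U\|^2=E\min(U,U')=\int_0^\infty P(U>t)^2\,dt .$$

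This functional is monotone, and $\|aU\|=\sqrt a\,\|U\|$ for constants $a\ge0$. Let $\psi(u,v)=1\{u<v\}+\frac121\{u=v\}$. We use two lemmas, which are proved at the end of this appendix.

**Lemma 1** *Let $U,V,R,D$ be nonnegative integrable functions of the image, and let $\mathcal S$ be a strictly decreasing function of $R$.*

(a) *$E\min(U,V')\le\|U\|\|V\|$ and $\|U+V\|\le\|U\|+\|V\|$.*

(b) *If $U$ and $V$ are independent, then $\|UV\|\le\|U\|\,E\sqrt V$.*

(c) *$\bar c\,\mathcal A_{\mathcal S}=E[R_G\psi(R,R')]$ and $2E[R\psi(R,R')]=\|R\|^2$. In particular $2\bar c\,\mathcal A_G=\|R_G\|^2$. If $V\le R$, then $E[V\psi(R,R')]\le\|V\|\|R\|$.*

(d) *If $|R-R_G|\le D\le MR$ for a constant $M$, and $\varepsilon=\|D\|/\|R_G\|$, then*
$$\mathcal A_{\mathcal S}/\mathcal A_G\le(1+\varepsilon)(1+\varepsilon+2\sqrt M\varepsilon).$$

Since $E\sqrt{r_k}=\rho_k\le1$, parts (a) and (b) give

$$\|r_I\|\le\|r_j\|\prod_{k\in I\setminus j}\rho_k\quad(j\in I),\qquad\frac1C\max_k\|r_k\|\le\|R_G\|\le C\max_k\|r_k\|. \tag{6}$$

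**Lemma 2** *Let the positive coefficients $c_I$ have depth $d<N$. There is a constant $C_0$, depending only on them, such that the following holds. Suppose that the patches are independent under $P$, and that the posterior odds against the object are $R_G=\sum_Ic_Ir_I$. Here $r_k$ is any positive function of patch $k$, not necessarily a likelihood ratio. Suppose that $\alpha>0$, that $\ell\ge C_0$, and that for every $k$*

$$E\sqrt{r_k}\le\frac1{C_0},\qquad\|r_k\|^2\le M\alpha^2\ell,\qquad P(\log r_k\in du)\ge\alpha e^{-u/2}du\ \text{ on }[0,\ell].$$

*Then every product statistic satisfies $\mathcal A_{\mathcal S}/\mathcal A_G\ge1+(\alpha\ell)^d/(C_0M)$.*

*Part 1.* If $d=N$, then $R_\lambda=R_G$.

*Part 2.* For a set $H$ of parts, let

$$W_H=\Big(\prod_{k\in H}\lambda c_kr_k\Big)\sum_{j\notin H}c_jr_j=\sum_{j\notin H}c^*_{H\cup j}\,r_{H\cup j}\le R_\lambda .$$

The two factors are independent, and the second is at most $R_G$. By Lemma 1(b), $\|W_H\|\le\|R_G\|\prod_{k\in H}\sqrt{\lambda c_k}\,\rho_k$, and therefore

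$$\sum_{|H|=m}\|W_H\|\le\|R_G\|\,s^m/m!.$$

The terms of $R_G$ and $R_\lambda$ with $|I|\le d$ agree. A term $c_I^*r_I$ with $|I|>d$ occurs in $|I|\ge2$ of the sums $W_H$, each having $|H|=|I|-1$. Since $c_I\le K^{|I|-1}c_I^*$,

$$R_\lambda\le R_G+\sum_{|H|\ge d}W_H,\qquad R_G\le R_\lambda+\frac12\sum_{|H|\ge d}K^{|H|}W_H .$$

The first inequality gives $\|R_\lambda\|\le(1+e_d(s))\|R_G\|$. The second, with Lemma 1(c), gives

$$2\bar c\,\mathcal A_\lambda\le\|R_\lambda\|^2+e_d(Ks)\|R_G\|\|R_\lambda\| .$$

Dividing by $\|R_G\|^2$ proves the first inequality in (4). The second follows from $e_d(s)\le e^s-1$ and $e^s+e^{Ks}-1\le e^{(K+1)s}$. Since $s\le C$, we also have

$$\mathcal A_\lambda/\mathcal A_G\le1+C\max_k\rho_k^d. \tag{7}$$

Write $A=\mathcal A_G\in(0,\frac12]$. As $Er_k=1$, we have $P(r_k>t)\le\min(1,1/t)$. Split the following integral at $A$ and $1/A$, and apply Cauchy–Schwarz to the middle piece:

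$$\rho_k=\int_0^\infty\frac{P(r_k>t)}{2\sqrt t}\,dt\le2\sqrt A+\|r_k\|\sqrt{\tfrac12\log(1/A)} .$$

Since $c_k\|r_k\|^2\le\|R_G\|^2=2\bar cA$, this is at most $C\sqrt{A\log(1/A)}$. Now (7) gives (5).

*Part 3.* We will use the identity $\min(e^u,e^v)=e^{(u+v)/2}e^{-|u-v|/2}$. Integrating over $v$ shows that, for $V\ge0$,

$$P(\log V\in du)\le\beta e^{-u/2}du\ \text{ on }\mathbb R\quad\Longrightarrow\quad\|V\|^2\le4\beta E\sqrt V. \tag{8}$$

Let $\ell\to\infty$ and $\alpha=e^{-\ell}$. Each patch takes values in $[-\ell,\ell]$ or in one of two extra points. On the interval, set $f_{k,1}(u)=\alpha e^{-u/2}$ and $f_{k,0}(u)=\alpha e^{u/2}$, so that $\log r_k=u$. Both densities give the interval the same mass, which tends to zero. Divide the remaining mass between the two points in the ratio $1:\alpha^2$ under $f_{k,1}$, and $\alpha^2:1$ under $f_{k,0}$.

The interval contributes $2\alpha\ell$ to $E\sqrt{r_k}$, and the points contribute at most $2\alpha$. Split $r_k$ accordingly. By (8) for the first piece, and Lemma 1(b) with $U=1$ for the second, $\|r_k\|\le\sqrt{8\alpha^2\ell}+2\alpha$. Lemma 2 therefore applies for large $\ell$, with an absolute $M$, and gives a relative loss of at least $(\alpha\ell)^d/C$.

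By (6), $\mathcal A_G\le C\alpha^2\ell\to0$. Since $x\log(1/x)$ is increasing near zero, $\mathcal A_G\log(1/\mathcal A_G)\le C\alpha^2\ell^2$. This proves part 3.

*Part 4.* The upper bound is (7). Under $P$, $\log r_k$ has density

$$(2\pi n)^{-1/2}e^{-n/8}e^{-u^2/(2n)}e^{-u/2}.$$

Take $\ell=\sqrt n$ and $\alpha=(2\pi en)^{-1/2}e^{-n/8}$. The density is at least $\alpha e^{-u/2}$ on $[-\ell,\ell]$, and at most $\sqrt e\,\alpha e^{-u/2}$ everywhere. Also $E\sqrt{r_k}=e^{-n/8}=\sqrt{2\pi e}\,\alpha\ell$. By (8), Lemma 2 applies with an absolute $M$ once $n\ge C$. □

**Proof of Corollary 1** The upper bound follows from (4). For the converse, divide the parts into three groups of size $h=N/3$. Set $c_I=2$ if $I$ meets the first two groups but not the third, and $c_I=1$ otherwise. Then $d=1$, $c_k=\lambda=1$ and $K=2$. Let $t_i=\prod(1+r_k)-1$, with the product over group $i$. Then

$$R_G=(1+t_1)(1+t_2)(1+t_3)-1+t_1t_2 .$$

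This polynomial in $t_1,t_2,t_3$ has depth one, and its coefficients do not depend on $N$. A product over parts is also a product over groups. We therefore apply Lemma 2 with the groups as patches.

Let $\alpha,\ell$ be as in part 4, and put $y=he^{-n/8}$. Taking $a$ small makes $y$ small and $\ell$ large. Expanding $t_i$ into monomials gives

$$E\sqrt{t_i}\le e^y-1,\qquad\|t_i\|\le he^y\|r_1\| .$$

For $k$ in group $i$, let $\tau_k$ be $t_i$ with the factor $1+r_k$ omitted. It is independent of $r_k$, and $P(\tau_k\le\frac14)\ge\frac12$ for small $y$. On the event $\{\tau_k\le\frac14,\ t_i\ge1\}$ we have $r_k=(t_i-\tau_k)/(1+\tau_k)\ge\frac35t_i$, while all other $r_j$ in the group are at most $\frac14$. So these $h$ events are disjoint.

Given $\tau_k\le\frac14$, regard $\log r_k$ as a function of $u=\log t_i\ge0$. It lies in $[u-1,u]$ and has derivative at least one. Summing over $k$,

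$$P(\log t_i\in du)\ge\tfrac12h\alpha e^{-u/2}du\quad\text{on }[0,\ell].$$

Lemma 2 applies with $h\alpha/2$ in place of $\alpha$, and with absolute constants. Finally, $h\alpha\ell$ is an absolute multiple of $Ne^{-n/8}$. □

**Proof of Lemma 1** (a) Apply Cauchy–Schwarz to $E\min(U,V')=\int_0^\infty P(U>t)P(V>t)\,dt$. Subadditivity follows because $\min(U+V,U'+V')$ is at most the sum of the four pairwise minima.

(b) Condition on $V=v$ and $V'=v'$. By (a), $E\min(vU,v'U')\le\sqrt{vv'}\,\|U\|^2$.

(c) The law of an image without the object has density $R_G/\bar c$ with respect to $P$, which gives the first identity. The second follows by exchanging $X$ and $X'$. If $V\le R$, then $V\psi(R,R')\le\min(V,R')$, and (a) applies.

(d) By (c) with $V=D/M$, we have $2\bar c\,\mathcal A_{\mathcal S}\le\|R\|^2+2\sqrt M\|D\|\|R\|$. By (a), $\|R\|\le\|R_G\|+\|D\|$. □

**Proof of Lemma 2** Here $C$ depends only on the coefficients $c_I$. Let $B$ be the set of pairs of images that $\mathcal S_G$ orders strictly and that $\mathcal S$ does not order strictly in the same way. As in Lemma 1(c),

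$$\|R_G\|^2\,\mathcal A_{\mathcal S}/\mathcal A_G=E\big[R_G\psi(\mathcal S',\mathcal S)+R_G'\psi(\mathcal S,\mathcal S')\big].$$

Subtracting $E\min(R_G,R_G')$ gives

$$\frac{\mathcal A_{\mathcal S}}{\mathcal A_G}-1\ge\frac{E[\,|R_G-R_G'|\,1_B]}{2\|R_G\|^2}.$$

The derivation of (6) gives $\|R_G\|^2\le CM\alpha^2\ell$. It is therefore enough to prove

$$E[\,|R_G-R_G'|\,1_B]\ge\alpha^{d+2}\ell^{d+1}/C. \tag{9}$$

Note that $\alpha\ell\le E\sqrt{r_k}\le1$.

*Step 1: an inconsistency in the coefficients.* There are a set $I$ with $|I|=d+1$, a part $j\in I$, and a part $i\ne j$ such that

$$\Delta=\log\frac{c_I\,c_i}{c_{I\setminus j}\,c_{ij}}\ne0 .$$

If $d\ge2$, take any $I$ of this size with $c_I\ne c_I^*$, and then $\Delta=\log(c_I/c_I^*)$. If $d=1$, the ratio $c_{jk}/(c_jc_k)$ is not the same for all pairs. It must then differ on two pairs with a common element, which we call $I=\{j,k\}$ and $\{i,j\}$.

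*Step 2: three random images.* Let $\varepsilon>0$ be a small constant, to be fixed in Step 3. A *quiet* patch is drawn from $P$ conditioned on $r_k\le\varepsilon$. This event has probability at least $\frac12$ if $C_0\ge2/\sqrt\varepsilon$. An *active* patch has a prescribed value of $\log r_k$.

Draw $u_k$, $k\in I$, uniformly from $[\ell/(4N),\ell/(2N)]$, and draw $\delta_1,\delta_3$ uniformly between $\Delta/4$ and $\Delta/3$, all independently. Put

$$v=\log\frac{c_I}{c_i}+\sum_{k\in I}u_k-\delta_1,\qquad w=\log\frac{c_{I\setminus j}}{c_i}+\sum_{k\in I\setminus j}u_k+\delta_3 .$$

For large $C_0$, the values $u_k,v,w$ all lie in $[\ell/(8N),\ell]$. In image $X^1$ the patches $k\in I$ are active, with values $u_k$. In $X^2$ and $X^3$ only patch $i$ is active, with values $v$ and $w$ respectively. All other patches are quiet and independent.

Formally, let $\chi_k(u)\le e^{u/2}/\alpha$ be the density of Lebesgue measure on $[0,\ell]$ with respect to the $P$-law of $\log r_k$. The density of $(X^1,X^2,X^3)$ with respect to three independent images from $P$ is the product of:

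- the joint Lebesgue density of the active values;
- a factor $\chi_k(\log r_k)$ for each active patch;
- a factor $1\{r_k\le\varepsilon\}/P(r_k\le\varepsilon)\le2$ for each quiet patch.

The density of any subcollection of the $3N$ patches has the same form.

*Step 3: exchanging patches.* Let $Y^m$ be $X^{m+1}$ with its $j$th patch replaced by that of $X^{m+2}$, with indices modulo three. The $Y^m$ together contain the same patches as the $X^m$, so

$$\prod_{m=1}^3\mathcal S(X^m)=\prod_{m=1}^3\mathcal S(Y^m). \tag{10}$$

For an image with active set $H$, let $L=\log(c_Hr_H)$. By construction:

| $m$ | Active values in $X^m$ | Active values in $Y^m$ | $L(X^m)-L(Y^m)$ |
|---|---|---|---|
| 1 | $u_k,\ k\in I$ | $v$ | $\delta_1$ |
| 2 | $v$ | $w,\ u_j$ | $\Delta-\delta_1-\delta_3$ |
| 3 | $w$ | $u_k,\ k\in I\setminus j$ | $\delta_3$ |

Each difference has the sign of $\Delta$ and modulus at least $|\Delta|/4$. Every term of $R_G$ other than $c_Hr_H$ contains a quiet factor or omits an active one. Hence

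$$0\le\log R_G-L\le C\max(\varepsilon,e^{-\ell/(8N)}).$$

Choose $\varepsilon$, and then $C_0$, to make this at most $|\Delta|/8$. The three numbers $\log(R_G(X^m)/R_G(Y^m))$ then have a common sign and modulus at least $|\Delta|/8$. By (10), the nonnegative statistic $\mathcal S$ cannot order all three pairs strictly in one direction. So, almost surely, at least one pair $(X^m,Y^m)$ belongs to $B$.

*Step 4: the weight of the errors.* The pair $(X^m,Y^m)$ consists of $2N$ distinct patches. Of these, $q_m$ are active, where $(q_1,q_2,q_3)=(d+2,3,d+1)$. Their values have joint Lebesgue density at most $C\ell^{1-q_m}$. For $m=1$ and $m=3$, this is because $v$ and $w$ have bounded densities given the $u_k$. For $m=2$, the variables $u_j$ and $w$ are independent with densities at most $C/\ell$, and $v$ has a bounded density given the $u_k$ and $\delta_3$.

Let $\Sigma$ be the sum of the active values in the pair. By Step 2, and because $\alpha\ell\le1$ and $q_m\le d+2$, the density of the pair with respect to $P$ is at most

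$$C\ell(\alpha\ell)^{-q_m}e^{\Sigma/2}\le C\ell(\alpha\ell)^{-(d+2)}e^{\Sigma/2}.$$

The inequality $|x-y|\ge\sqrt{xy}\,|\log(x/y)|$ and Step 3 give $e^{\Sigma/2}\le C|R_G(X^m)-R_G(Y^m)|$. Therefore

$$1\le\sum_{m=1}^3\Pr\big((X^m,Y^m)\in B\big)\le C\ell(\alpha\ell)^{-(d+2)}E[\,|R_G-R_G'|\,1_B],$$

which is (9). □

## Appendix B

**Proof of Theorem 2** Let $\rho=e^{\Lambda(1/2)}<1$, and let $\mu$ be the pixel law with density $\sqrt{p_0p_1}/\rho$. Under $\mu$, the variable $\xi$ is nonconstant and $E_\mu e^{\pm\xi/2}=1/\rho$. Its variance $\sigma^2$ is therefore positive and finite.

The $P$-law of patch $k$ has density $\rho^{n_k}r_k^{-1/2}$ with respect to $\mu^{\otimes n_k}$. Let $W_{kj}=\log r_k-\log r_j'$. Then $\|r_k\|^2=\rho^{2n_k}E_\mu e^{-|W_{kk}|/2}$, and Jensen's inequality gives

$$\rho^{2n_k}e^{-\sigma\sqrt{n_k/2}}\le\|r_k\|^2\le\rho^{2n_k}. \tag{11}$$

Images with two doubtful parts are controlled by

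$$D=\sum_{j<k}\min(r_j,r_k)+\sum_{|I|\ge2}r_I .$$

We claim that

$$\|D\|/\|R_G\|\to0\quad\text{exponentially fast}. \tag{12}$$

The terms $r_I$ are covered by (6). Since $\Lambda$ is strictly convex on $[0,1]$ and $\Lambda(0)=0$, we can choose $\gamma$ with $4\Lambda(\frac14)<\gamma<2\Lambda(\frac12)$. Splitting the integral at $t_0=e^{\gamma n_j}$ gives

$$\|\min(r_j,r_k)\|^2=\int_0^\infty P(r_j>t)^2P(r_k>t)^2dt\le t_0+P(r_j>t_0)^2\|r_k\|^2 .$$

By (11), $t_0/\|r_j\|^2$ is exponentially small. So is $P(r_j>t_0)\le e^{n_j(\Lambda(1/4)-\gamma/4)}$. With (6), this proves (12).

*Part 1.* Write $R_Q=1/\mathcal S_Q-1=\sum_Ib_Ir_I$. The coefficients depend on the order of the visits, but they always lie in $[1/C,C]$. In particular $D\le CR_Q$.

Let $k$ be the part visited last. Its coefficient is $c_k$. Each other part $j$ was preferred to $k$ at some step, so $r_j\le Cr_k$, and hence $r_j\le C\min(r_j,r_k)$. It follows that $|R_Q-R_G|\le CD$. Now apply Lemma 1(d) and (12).

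*Part 2.* We use the local limit theorem of Stone (1965). Let $T_m$ be a sum of $m$ iid nonlattice variables with mean zero and variance $\tau^2\in(0,\infty)$. Then for each $h>0$, uniformly in $x$,

$$\tau\sqrt{2\pi m}\,\Pr(x\le T_m<x+h)=he^{-x^2/(2m\tau^2)}+o(1).$$

For fixed $\theta>0$, the change of measure gives

$$E[r_k1\{r_k<\theta r_j'\}]=\rho^{n_j+n_k}E_\mu\big[e^{W_{kj}/2}1\{W_{kj}<\log\theta\}\big].$$

If $j,k\in J$, then $W_{kj}$ is a sum of $\kappa_*n$ independent copies of $\xi-\xi'$, which is nonlattice with mean zero and variance $2\sigma^2$. Partition $(-\infty,\log\theta)$ into intervals of length $h$, apply Stone's theorem and dominated convergence, and let $h\to0$. The $\mu$-expectation is then asymptotic to $2\sqrt\theta/(\sigma\sqrt{4\pi\kappa_*n})$. For the other pairs $j,k$, bound it by $\sqrt\theta$. With $\omega_n=\rho^{2\kappa_*n}/(\sigma\sqrt{\pi\kappa_*n})$, we obtain

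$$\omega_n^{-1}E[r_k1\{r_k<\theta r_j'\}]\to\sqrt\theta\,1\{j,k\in J\}. \tag{13}$$

Since $\|r_k\|^2\le2E[r_k1\{r_k<2r_k'\}]$, it follows from (6) that $\|R_G\|^2=O(\omega_n)$.

Now let $R=\sum_Ib_Ir_I$ have any fixed positive coefficients, on which constants may also depend. Put

$$\Phi=R_G\psi(R,R'),\qquad\Phi_\theta=\sum_{j,k}c_kr_k1\{b_kr_k<\theta b_jr_j'\}.$$

We will show that for each $\theta>1$ there is a constant $C_\theta$ such that

$$\Phi_{1/\theta}-C_\theta\Xi\le\Phi\le\theta\Phi_\theta+C_\theta\Xi,\qquad\Xi=\min(D,R_G')+\min(R_G,D'). \tag{14}$$

For $0<\varepsilon<1$, let $F_k$ be the set of images with $r_j\le\varepsilon\min(1,r_k)$ for all $j\ne k$. These sets are disjoint. On $F_k$ we have $r_I\le\varepsilon r_k$ for every $I\ne\{k\}$. So for $\varepsilon$ small enough,

$$b_kr_k\le R<\theta b_kr_k,\qquad c_kr_k\le R_G<\theta c_kr_k\qquad\text{on }F_k.$$

Off $F_k$, some $j\ne k$ has $r_jr_k\ge\varepsilon r_k$ or $\min(r_j,r_k)\ge\varepsilon r_k$, and so $r_k\le D/\varepsilon$.

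If $X\in F_k$ and $X'\in F_j$, then $\Phi$ lies between the $(j,k)$ term of $\Phi_{1/\theta}$ and $\theta$ times the $(j,k)$ term of $\Phi_\theta$. There is at most one such pair $(j,k)$. Every other term of $\Phi_{1/\theta}$ is at most $C\min(r_k,r_j')\le C_\theta\Xi$. If there is no such pair, then one of the two images has $R_G\le C_\theta D$, and $\Phi\le C\min(R_G,R_G')\le C_\theta\Xi$. This proves (14).

By Lemma 1(a) and (12), $E\Xi\le2\|D\|\|R_G\|=o(\omega_n)$. Take expectations in (14), use (13), and let $\theta\downarrow1$:

$$\omega_n^{-1}E\Phi\to\sum_{j,k\in J}c_k\sqrt{b_j/b_k}.$$

For $b_I=\prod_{k\in I}b_k$ we have $E\Phi=\bar c\,\mathcal A_P$, and for $b_I=c_I$ we have $E\Phi=\bar c\,\mathcal A_G$. Dividing gives the stated limit. The condition for it to be one is the equality case of Cauchy–Schwarz.

*Part 3.* Cramér's theorem states that, for iid real variables $\zeta_i$ and with no moment assumptions,

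$$n^{-1}\log\Pr(\zeta_1+\dots+\zeta_n\ge0)\to\inf_{t\ge0}\log Ee^{t\zeta_1}$$

(see Cerf and Petit 2011). Condition on the set $I$ of parts missing from the image without the object. Up to a factor of two for ties, the template errs when the sum of $\xi$ over the image with the object is at least the sum over the image without it. Group the pixels into $n$ iid blocks, and put $\kappa_I=\sum_{k\in I}\kappa_k$. The exponent of this event is

$$\inf_{t\ge0}\{\kappa_Ig_1(t)+(\kappa-\kappa_I)g_2(t)\},$$

where $g_1(t)=\Lambda(t)+\Lambda(1-t)$, $g_2(t)=\Lambda(t)+\Lambda(-t)$, and $0\cdot\infty=0$.

The functions $g_1$ and $g_2$ are convex, and symmetric about $\frac12$ and $0$ respectively. So the infimum may be restricted to $[0,\frac12]$. On that interval $g_1\le0\le g_2$, and the largest exponent occurs when $\kappa_I=\kappa_*$. By (6) and (11), $n^{-1}\log\mathcal A_G\to2\kappa_*\Lambda(\frac12)$. Subtracting gives the formula.

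For positivity, consider $t\le\frac14$ and $t\ge\frac14$ separately. The infimum is at least the smaller of $\kappa_*(g_1(\frac14)-g_1(\frac12))$ and $(\kappa-\kappa_*)g_2(\frac14)$. Both are positive because $\xi$ is nonconstant. □

## Appendix C

**Proof of Corollary 2** Let $R_G$ and $\bar c$ be the posterior and prior odds against the object. Lemma 1 remains valid, since its proof did not use independence of the patches. Define

$$g_k=\frac1m\sum_{z\ge1}f_{k,z},\qquad r_k=\frac{f_{k,0}}{g_k},\qquad\eta_k=\sum_{z\ge1,\ z\ne\hat z_k}\frac{f_{k,z}}{f_{k,\hat z_k}}\le m .$$

Because the prior is positive, the density of $P$ is within constant factors of $\prod_kg_k$. So $\|\cdot\|$ changes by at most a constant factor if it is computed under this product law.

Write $R_G=\sum_IR_I$, where $R_I$ is the posterior probability that the set of missing parts is $I$, divided by the posterior probability of the object. Write $R=1/\hat{\mathcal S}-1=\prod_k(1+o_k)-1$, where $(1+o_k)^{-1}$ is the $k$th factor of $\hat{\mathcal S}$. Both $R_I/r_I$ and $o_k/r_k$ lie in $[1/C,C]$.

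By Bayes' formula, $R_{\{k\}}$ is a ratio of two sums over the positive states of the other parts. Keeping only the states $(\hat z_j)_{j\ne k}$ in both sums gives $o_k$. In each sum, the discarded terms total at most $C\sum_{j\ne k}\eta_j$ times the retained term. Thus $|R_{\{k\}}-o_k|\le Cr_k\sum_{j\ne k}\eta_j$, and

$$|R-R_G|\le D:=C\Big(\sum_k\sum_{j\ne k}r_k\eta_j+\sum_{|I|\ge2}r_I\Big),\qquad D\le CR .$$

Under the product law, using $g_j\le f_{j,\hat z_j}$ for the second bound,

$$E\sqrt{r_j}=\int\sqrt{f_{j,0}\,g_j}\le m\bar\rho,\qquad E\sqrt{\eta_j}\le\sum_{z,z'\ge1,\ z\ne z'}\int\sqrt{f_{j,z}f_{j,z'}}\le m^2\bar\rho .$$

Lemma 1(a) and (b), applied under that law, give $\|D\|\le C\bar\rho\max_k\|r_k\|\le C\bar\rho\|R_G\|$. The same bound then holds under $P$, and Lemma 1(d) completes the proof. □
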